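# Degrees of Freedom of the 1D Envelope Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Mai (2018) select the dimension of an envelope by two criteria, one based on full Grassmannian (FG) optimization and the other on the sequential 1D algorithm. Both charge $C\log(n)/n$ per dimension, a penalty derived for the first and carried over to the second by analogy. We ask how far the analogy holds. A superfluous 1D step turns out to follow a weighted chi-squared law, with weights that we give in closed form. If $\rho$ is the largest weight, then in the normal linear model the 1D criterion errs with probability $n^{-C/(2\rho)+o(1)}$, against $n^{-C/2+o(1)}$ for the FG criterion. Our main result is that the worst case of $\rho$ grows exponentially with the envelope dimension $u$, and no faster. The upper bound depends on nothing but $u$, and exponential growth occurs even for a vector parameter. The same weights govern estimation, so the 1D envelope estimator can be exponentially less efficient than least squares. We also show that the 1D criterion is convex on every data set, and we give a corrected penalty.

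## 1 Introduction

Envelope methods sharpen the estimate of a multivariate parameter by discarding directions that carry noise but no signal. They began in multivariate linear regression (Cook et al., 2010) and were extended to general estimation problems by Cook and Zhang (2015). An envelope can be estimated by one optimization over a Grassmannian, or by the 1D algorithm of Cook and Zhang (2016), which extracts one direction at a time. The second route is much cheaper and underlies later fast implementations (Cook and Zhang, 2018).

Zhang and Mai (2018) gave each route its own criterion for the envelope dimension. The FG criterion generalizes BIC, so its penalty can be set by counting parameters. The 1D criterion receives the same penalty, and is the one they recommend for large problems. The theory behind this choice concerns rates. Cook and Zhang (2016) studied $\sqrt n$-consistency of the 1D estimator, and Zhang and Mai (2018) bounded the gain of a superfluous step by $O_p(n^{-1})$. Eck (2023) built on these results to justify bootstrapping a weighted 1D estimator. Cook et al. (2016) cautioned that likelihood-based tools need not transfer to the 1D algorithm. We know of no work that gives the limiting law of the 1D criterion, or bounds how far it can depart from that of the FG criterion.

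In this paper we ask how many degrees of freedom a 1D step really spends. Our contributions are threefold. First, we expand both criteria and both estimators in terms of the same noise. The expansion is deterministic, hence model-free, and it identifies an explicit factor $\rho$ that rescales the 1D penalty. Secondly, we show that the worst case of $\rho$ is $e^{\Theta(u)}$. The same is true of the ratio of the asymptotic variance of the 1D estimator to that of least squares. The classical guarantee that an envelope never loses efficiency under normality (Cook et al., 2010) therefore fails for the 1D estimator by an unbounded factor. Thirdly, we show that the gains of successive 1D steps never increase. The algorithm can thus be stopped early, and we give a correctly calibrated stopping rule.

Two connections with other fields deserve mention. The factor $\rho$ resembles the growth factor of Gaussian elimination (Wilkinson, 1961): a greedy choice limits the amplification of error in each step, yet the amplifications can compound. Our bound for one step uses a maximum principle, in the spirit of the Poisson kernel argument of Hundertmark et al. (1998) for Schrödinger operators.

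## 2 Review of envelopes and the two criteria

For a symmetric matrix $A$ we write $A[x]=x^TAx$, and we abbreviate $A-tI$ to $A-t$. Matrix norms are spectral norms.

**Definition 1 (Envelope).** Let $M>0$ be $p\times p$ and let $\theta\in\mathbb R^{p\times q}$. The envelope $\mathcal E$ is the smallest $M$-invariant subspace containing the columns of $\theta$. Its dimension is denoted by $u$.

Put $N=M+\theta\theta^T$. Given estimators $\hat M>0$ and $\hat\theta$, put $\hat N=\hat M+\hat\theta\hat\theta^T$. The FG basis $\hat\Gamma_k$ minimizes
$$J_n(\Gamma)=\log|\Gamma^T\hat M\Gamma|+\log|\Gamma^T\hat N^{-1}\Gamma|$$
over semi-orthogonal $p\times k$ matrices, with $J_n=0$ for $k=0$.

The 1D algorithm, applied to a pair $(M,\theta)$, minimizes
$$\phi(w)=\log M[w]+\log N^{-1}[w]$$
over unit vectors. It records a minimizer $g_1$ and the *gain* $\delta_1=-\phi(g_1)$. It then compresses $M$ and $\theta$ to $g_1^\perp$, obtaining $M_1$, $\theta_1$ and $N_1=M_1+\theta_1\theta_1^T$, and repeats. The sample versions are $\hat g_j$ and $\hat\delta_j$. All minimizations in this paper are global.

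The two criteria are
$$\mathcal I_n(k)=J_n(\hat\Gamma_k)+\frac{Ck\log n}{n},\qquad \mathcal I_n^{\rm 1D}(k)=-\sum_{j\le k}\hat\delta_j+\frac{Ck\log n}{n},$$
and their smallest minimizers are $\hat u_{\rm FG}$ and $\hat u_{\rm 1D}$. The estimators $\hat\theta_{\rm FG}$ and $\hat\theta_{\rm 1D}$ are the projections of $\hat\theta$ onto ${\rm span}(\hat\Gamma_u)$ and ${\rm span}(\hat g_1,\dots,\hat g_u)$.

For distributional statements we use the *normal model*
$$Y_i=\theta X_i+\varepsilon_i,\qquad \varepsilon_i\sim N_p(0,M)\text{ independently},\qquad n^{-1}\sum_{i=1}^n X_iX_i^T=I_q .$$
There $\hat\theta$ is the least squares estimator, $\hat M$ is the residual covariance matrix, and the parameters are fixed as $n\to\infty$.

## 3 Calibration of the 1D Criterion

### 3.1 The structure of one 1D step

Let $w$ be a stationary point of $\phi$ on the unit sphere, and put
$$a=M[w],\qquad m=Mw/a-w,\qquad r=e^{\phi(w)/2}.$$
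The vector $m$ is orthogonal to $w$, and it vanishes exactly when $w$ is an eigenvector of $M$.

**Lemma 1.** *(a) The point $w$ is a global minimizer if and only if*
$$\{M_1[x]-a(m^Tx)^2\}\,N_1^{-1}[x]\ \ge\ r^2\{\|x\|^2+(m^Tx)^2\}^2\quad\text{for all }x\perp w, \tag{3.1}$$
*where $M_1,N_1$ are the compressions to $w^\perp$. If (3.1) is strict for all $x\neq0$, the minimizer is unique up to sign and has a nonsingular Hessian.*

*(b) If $w$ is a global minimizer and $\theta\ne0$, then $r<1$, $w\in\mathcal E$, and $\|m\|^2\le\min(r^{-2}-1,\ r^{-1})$.*

By (3.1), $M_1[x]N_1^{-1}[x]\ge r^2$ for every unit vector $x\perp w$. This gives the following.

**Corollary 1.** *On every data set, $\hat\delta_1\ge\dots\ge\hat\delta_p$. Hence $\mathcal I_n^{\rm 1D}$ is convex, and $\hat u_{\rm 1D}$ is found by stopping at the first gain that does not exceed $C\log(n)/n$.*

To obtain limiting laws we need the population path to be well defined.

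**Definition 2 (Regularity).** A pair of size $k$ is *regular* if, in each of its $k$ steps, the gain is positive and the minimizer is unique up to sign with a nonsingular Hessian on the sphere. A model $(M,\theta)$ with $1\le u<p$ is *regular* if its restriction to $\mathcal E$ is a regular pair and the eigenvalues of $M$ on $\mathcal E^\perp$ are distinct.

**Lemma 2.** *For every $u$ and $q$, the regular pairs form an open dense subset of the pairs of size $u$.*

### 3.2 Limit theory for the two criteria

Fix a regular model. Let $G=(g_1,\dots,g_u)$, $\Omega=G^TMG$, $\eta=G^T\theta$ and $a_j=\Omega_{jj}$. Let $h_1,\dots,h_{p-u}$ be orthonormal eigenvectors of $M$ in $\mathcal E^\perp$, with eigenvalues $\omega_i$. The noise attached to $h_i$ is
$$\xi_i=\omega_i^{-1/2}\begin{pmatrix}\hat\theta^Th_i\\ \Omega^{-1/2}G^T\hat Mh_i\end{pmatrix}\in\mathbb R^{q+u}.$$

Let $A$ be the upper triangular matrix with $A_{jj}=a_j$ and $A_{jl}=-\Omega_{jl}$ for $l>j$. Let $E=(I_q,0)\in\mathbb R^{q\times(q+u)}$. For $\omega>0$ define
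$$T=(A-\omega)(\Omega-\omega)+A\eta\eta^T,\qquad R=\begin{pmatrix}\eta^T\\ \Omega^{-1/2}(\Omega-\omega)\end{pmatrix},$$
$$W=E-\eta^TT^{-1}\big(A\eta,\ (A-\omega)\Omega^{1/2}\big). \tag{3.2}$$
We will see that $T$ is lower triangular, with positive diagonal entries
$$D_j=(\omega-a_j)^2+a_j^2(e^{\delta_j}-1).$$
By minimality of $\mathcal E$, no eigenvector of $\Omega$ is orthogonal to the columns of $\eta$, so $R$ has rank $u$. Let $\Pi$ be the orthogonal projection onto the $q$-dimensional null space of $R^T$. A subscript $i$ means evaluation at $\omega=\omega_i$.

**Theorem 1.** *In a regular model, $W_i=W_i\Pi_i$. As $\Delta=\|\hat M-M\|+\|\hat\theta-\theta\|\to0$,*
$$\hat\delta_{u+1}=\max_i\|W_i\xi_i\|^2+O(\Delta^3), \tag{3.3}$$
$$\max_{k>u}\frac{J_n(\hat\Gamma_u)-J_n(\hat\Gamma_k)}{k-u}=\max_i\|\Pi_i\xi_i\|^2+O(\Delta^3). \tag{3.4}$$
*Moreover, up to errors $O(\Delta^2)$, we have $G^T\hat\theta_{\rm 1D}=G^T\hat\theta_{\rm FG}=G^T\hat\theta$ and*
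$$\hat\theta_{\rm 1D}^Th_i=\omega_i^{1/2}(E-W_i)\xi_i,\qquad \hat\theta_{\rm FG}^Th_i=\omega_i^{1/2}E(I-\Pi_i)\xi_i .$$

The statements about FG are ordinary likelihood geometry and are included for comparison; see Cook et al. (2010) for the estimator and Schott (2013) for likelihood ratio tests. The new content is that the 1D criterion sees the same noise $\Pi_i\xi_i$ through the matrix $W_i$. We summarize the distortion by
$$\rho=\max_i\|W_i\|^2,\qquad \nu=\max_i\|E-W_i\|^2 .$$
These satisfy $|\sqrt\nu-\sqrt\rho|\le1$.

**Corollary 2.** *Consider a regular normal model.*

*(a) $n\hat\delta_{u+1}$ converges in law to $\max_i\sum_{l=1}^q\rho_{il}Z_{il}^2$, where the $\rho_{il}$ are the eigenvalues of $W_iW_i^T$ and the $Z_{il}$ are independent standard normal variables. For $n$ times the left side of (3.4), the same holds with all weights equal to one.*

*(b) The error probabilities are*
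$$\Pr(\hat u_{\rm 1D}\ne u)=n^{-C/(2\rho)+o(1)},\qquad \Pr(\hat u_{\rm FG}\ne u)=n^{-C/2+o(1)} .$$
*If $\rho=0$, the first decays faster than every power of $n$.*

*(c) Over the contrasts $h_i^T\theta c$, the largest ratio of the asymptotic variance of $\hat\theta_{\rm 1D}$ to that of least squares is $\nu$. For $\hat\theta_{\rm FG}$ the ratio is at most one.*

For a vector parameter the formulas simplify. With $\pi=\prod_j(a_j-\omega)/D_j$,
$$\|W\|^2=\pi^2\det\{(\Omega-\omega)^2+\Omega^{1/2}\eta\eta^T\Omega^{1/2}\},\qquad \|E-W\|^2=1-2\pi\det(\Omega-\omega)+\|W\|^2. \tag{3.5}$$

### 3.3 The worst case

Let $\rho^*(u,q)$ be the supremum of $\rho$ over all $p$ and all regular models with the given $u$ and $q$. The $D_j$ can be arbitrarily small, so it is not evident from (3.2) that this supremum is finite.

**Theorem 2.** *For all $u$ and $q$, $\rho^*(u,q)\le49^{\,u-1}$.*

**Theorem 3.** *(a) For $q\ge2$, $\rho^*(u,q)\ge\frac14(1.48)^u$.*

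*(b) There is a constant $c>0$ such that $\rho^*(u,1)\ge c\,(1.001)^u$ for all $u$.*

*Both bounds hold already among models with $p=u+1$ and $M$ arbitrarily close to the identity.*

We make three remarks. First, for every $q$, the worst cases of both $\rho$ and $\nu$ are $e^{\Theta(u)}$. In particular, the 1D estimator with the correct dimension can have exponentially larger asymptotic variance than least squares.

Second, Theorem 2 involves no eigenvalue gap, condition number or signal strength. Together with Theorem 1, it bounds the 1D statistic (3.3) by $49^{u-1}$ times the FG statistic (3.4) to leading order, whatever the distribution of $(\hat M,\hat\theta)$.

Third, we have not determined the best base of the exponential. The extremal models also have weak signals, so their asymptotics require very large samples. Section 4 gives an ordinary model in which the loss is already visible.

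### 3.4 Choice of $C$

By Corollary 2(b), the 1D criterion with constant $C$ has the error exponent of the FG criterion with constant $C/\rho$. To guarantee a given exponent in all regular models of dimension $u$, the 1D constant must therefore be exponential in $u$, and an exponential constant suffices. A count of parameters cannot provide this guarantee.

The factor can also be small. Suppose that $q=u$, that $\eta$ is invertible, and that $\theta$ is multiplied by $s\to\infty$. The matrices $A$ and $A^{-1}$ stay bounded, so (3.2) gives $\rho=O(s^{-2})$. Under a strong signal, the 1D criterion thus resists overfitting as an FG criterion with a much heavier penalty would. This may contribute to the lower rates of overestimation that Zhang and Mai (2018) observed for it.

The exponent can be corrected from the data. At working dimension $k$, compute $\hat\rho_k$ from (3.2), using $(\hat g_1,\dots,\hat g_k)$, $\hat M$, $\hat\theta$, and the eigenvalues of $\hat M$ compressed to the remaining directions. Replace it by $49^k$ if it is larger or undefined, and put $\hat\rho_0=1$. Let $\tilde u$ be the first $k$ with $\hat\delta_{k+1}\le\hat\rho_kC\log(n)/n$, or $p$ if there is none.

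**Corollary 3.** *In a regular normal model with $\rho>0$, $\Pr(\tilde u\ne u)=n^{-C/2+o(1)}$.*

For estimation, Cook and Zhang (2016) note that one Newton step on $J_n$ restores full efficiency. Theorem 3 shows how much can be lost by omitting it.

## 4 Numerical illustration

Take $p=3$, $u=2$, $q=1$ and
$$M=\begin{pmatrix}16&8&0\\8&25&0\\0&0&\omega\end{pmatrix},\qquad\theta=\begin{pmatrix}5\\1\\0\end{pmatrix}.$$
The first coordinate vector is stationary, with $a=16$, $\|m\|=1/2$ and $r^2=32/69$. Within the envelope, (3.1) reads $21/26>50/69$, so the model is regular. The table is computed from (3.5) and Theorem 1. Variances are asymptotic, refer to the third coordinate of $\theta$, and are relative to least squares.

| $\omega$ | 1 | 20 | 30 | 32 | 40 | 100 |
|---|---|---|---|---|---|---|
| $\rho$ | 0.34 | 0.08 | 0.96 | 1.12 | 1.05 | 0.97 |
| 1D variance $\nu$ | 0.66 | 0.86 | 1.93 | 1.86 | 1.07 | 0.08 |
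| FG variance | 0.66 | 0.85 | 1.00 | 0.98 | 0.77 | 0.08 |

Moving $\omega$ from 20 to 32 changes the effective penalty by a factor of 14. At $\omega=30$, the 1D estimator has nearly twice the variance of least squares.

# Appendix

## A Some preparation

Stationarity of $w$ means $Mw/a+N^{-1}w/N^{-1}[w]=2w$. Since $N^{-1}[w]=r^2/a$, this is equivalent to each of
$$N(w-m)=(a/r^2)\,w,\qquad N(M-2a)w+(a/r)^2w=0. \tag{A1}$$
Conversely, $w$ is stationary whenever $N(w-m)$ is a multiple of $w$.

For $x\perp w$, put $\tilde M[x]=M_1[x]-a(m^Tx)^2$. For $v=v_0w+x$, completing squares and using block inversion gives
$$M[v]=a(v_0+m^Tx)^2+\tilde M[x],\qquad N^{-1}[v]=\frac{r^2}{a}(v_0-m^Tx)^2+N_1^{-1}[x]. \tag{A2}$$

## B Proof for Lemma 1

(a) By the arithmetic–geometric mean inequality, $w$ is a global minimizer if and only if
$$Q_t(v)=\frac taM[v]+\frac{a}{tr^2}N^{-1}[v]-2\|v\|^2\ge0\quad\text{for all }t>0\text{ and all }v.$$
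With $\tau=m^Tx$, (A2) gives
$$Q_t(v)=\{t^{1/2}(v_0+\tau)-t^{-1/2}(v_0-\tau)\}^2+\frac ta\tilde M[x]+\frac a{tr^2}N_1^{-1}[x]-2(\|x\|^2+\tau^2).$$
For $t\ne1$ the square vanishes at a suitable $v_0$. By continuity in $t$, global minimality is therefore equivalent to nonnegativity of the remaining terms for all $t$ and $x$. Minimizing over $t$ gives (3.1).

If (3.1) is strict, then $Q_t(v)\ge2c\|x\|^2$ for some $c>0$ and all $t$. Hence $\phi(v)\ge\phi(w)+2\log(1+c\|x\|^2)$ on the sphere. This gives uniqueness and a nonsingular Hessian.

(b) The matrix $V=M^{-1}-N^{-1}$ is positive semidefinite and nonzero. Some unit eigenvector $v$ of $M$ thus has $V[v]>0$, and then $\phi(v)<0$. So $r<1$.

Let $w_0$ be the projection of $w$ onto $\mathcal E^\perp$, where $N$ agrees with $M$. By (A1), $\{(M-a)^2+a^2(r^{-2}-1)\}w_0=0$, so $w_0=0$.

*The first bound.* Multiplying $M$ and $N$ by a common scalar changes neither $m$ nor $r$, so assume $a=r$. Put $z=r+i\sqrt{1-r^2}$. By (A1), $Vw=M^{-1}|M-z|^2w$, and in particular $V[w]>0$.

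Global minimality gives $t^2M+N^{-1}\ge2rtI$ for every real $t$. Combining this with the Cauchy–Schwarz inequality,
$$M^{-1}|tM-z|^2\ \ge\ V\ \ge\ Vww^TV/V[w].$$
Consequently $H(t)=w^TVM|tM-z|^{-2}Vw$ satisfies $H(t)\le V[w]=H(1)$.

Let $\lambda_l$ be the eigenvalues of $M$ and $w_l$ the corresponding coordinates of $w$. For real $t$ we have $H(t)\,{\rm Im}\,z={\rm Im}\,F(t)$, where
$$F(t)=\sum_l\frac{w_l^2|\lambda_l-z|^4}{\lambda_l(t\lambda_l-z)} .$$
This function is holomorphic on the closed lower half-plane and vanishes at infinity. By the maximum principle, ${\rm Im}\,F(1-is)\le{\rm Im}\,F(1)$ for $s\ge0$. Differentiating at $s=0$,
$$0\ \ge\ {\rm Re}\sum_lw_l^2(\lambda_l-\bar z)^2=r^2\|m\|^2-(1-r^2).$$

*The second bound.* By (A2) and (A1), $\tilde M[m]\le M[w-m]\le N[w-m]=a/r^2$. Since $M>0$, its Schur complement $a-a^2M_1^{-1}[m]$ is positive, so $N_1^{-1}[m]\le M_1^{-1}[m]\le1/a$. Taking $x=m$ in (3.1) now gives $r^2\|m\|^8\le r^{-2}$. ∎

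## C Proof for Lemma 2

Openness follows from compactness of the sphere and the implicit function theorem. We prove density by induction on $u$, the case $u=1$ being clear.

Take a pair $(M,\theta)$ of size $u$. We may assume $\theta\neq0$. Let $w$ be a global minimizer and put $\zeta=\theta^T(w-m)$. With $w$ fixed, the quantities $(a,m,\zeta,M_1,\theta_1)$ are coordinates for the pair. In these coordinates, (A1) says
$$\theta_1\zeta=(M_1-a)m,\qquad a/r^2=M[w-m]+\|\zeta\|^2 .$$
The first equation is the condition for stationarity, and the second determines $r$. If $\zeta=0$, they give $r^{-2}=1-\|m\|^2$, contradicting $r<1$. So $\zeta\neq0$.

We make three arbitrarily small perturbations, each preserving stationarity.

1. Replace $(\zeta,\theta_1)$ by $(t\zeta,\theta_1/t)$ with $t>1$. This lowers $r$ strictly and does not lower $N_1^{-1}$. So (3.1) becomes strict, and it stays strict under further small changes.
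2. Add $sI$ to $M_1$ and $sm\zeta^T/\|\zeta\|^2$ to $\theta_1$, choosing $s$ so that $M_1-a$ becomes invertible.
3. Move $(M_1,\theta_1)$ to a nearby regular pair, and solve the first equation for $m$.

By Lemma 1(a), the resulting pair is regular. ∎

## D Proof for Theorem 1

*Smoothness.* By Lemma 1(b), the first $u$ population directions lie in $\mathcal E$. At each of these steps, $\phi$ is invariant under reflection of $\mathcal E^\perp$, so its Hessian has no cross terms between $\mathcal E$ and $\mathcal E^\perp$. Its eigenvalue in the direction $h_i$ is $2D_j/(a_j\omega_i)>0$. Hence $\hat g_1,\dots,\hat g_u$, with suitable signs, are smooth functions of $(\hat M,\hat\theta)$ near $(M,\theta)$.

*One step.* Fix $h=h_i$ and $\omega=\omega_i$. Put $\epsilon=\hat\theta^Th$ and $y=G^T\hat Mh$, and identify $\mathcal E$ with $\mathbb R^u$ through $G$. Equalities in this paragraph hold up to $O(\Delta^2)$.

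Let $w=g_1$, $D=D_1$ and $\varphi=h^T\hat g_1$. Multiply the sample version of the second equation in (A1) by $h^T$. Since $h^Tw=0$ and $Nh=Mh=\omega h$, we obtain
$$D\varphi+\omega y^Tw+(y+\eta\epsilon)^T(\Omega-2a)w=0 .$$
That is,
$$D\varphi=a(w-m)^T\eta\epsilon+\{a(w-m)-\omega w\}^Ty. \tag{A3}$$
The map $x\mapsto x-(\hat g_1^Tx)w$ identifies $w^\perp$ isometrically with $\hat g_1^\perp$ to first order. Under this identification, the compressed sample pair has
$$\epsilon'=\epsilon-\varphi\,\eta^Tw,\qquad y'=(I-ww^T)y-\varphi\,am. \tag{A4}$$

*All steps.* Iterating (A3) and (A4) produces numbers $\varphi_1,\dots,\varphi_u$. Row $j$ of $A$ is the vector $a(w-m)^T$ of step $j$. Substituting (A4) into (A3) therefore gives
$$D_j\varphi_j+\sum_{l<j}T_{jl}\varphi_l=\{A\eta\epsilon+(A-\omega)y\}_j .$$
Write $T=A(\Omega+\eta\eta^T)-\omega(A+\Omega)+\omega^2I$. By (A1) at step $j$, $T_{jj}=D_j$ and $T_{jl}=0$ for $l>j$. So the final value of $\epsilon$ is
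$$\epsilon-\eta^TT^{-1}\{A\eta\epsilon+(A-\omega)y\}=\omega^{1/2}W\xi_i .$$

Thus the residual pair $(\hat M_0,\hat\theta_0)$ after $u$ steps has $\hat M_0={\rm diag}(\omega_i)+O(\Delta)$, and the $i$th row of $\hat\theta_0$ is $\omega_i^{1/2}(W_i\xi_i)^T+O(\Delta^2)$. The basis in which it is expressed is $h_i+O(\Delta)$. Since $\hat\theta-\hat\theta_{\rm 1D}$ has coordinates $\hat\theta_0$ in this basis, the claims about $\hat\theta_{\rm 1D}$ follow. Also, (3.2) gives $WR=\eta^T-\eta^TT^{-1}T=0$, so $W=W\Pi$.

*The next gain.* At step $u+1$, the gain of a unit vector $v$ is
$$-\log\{\hat M_0[v]\,\hat M_0^{-1}[v]\}+\frac{\|\hat\theta_0^T\hat M_0^{-1}v\|^2}{\hat M_0^{-1}[v]}+O(\Delta^4).$$
In the eigenbasis of $\hat M_0$, with eigenvalues $\hat\omega_i$, the product in braces equals
$$1+\sum_{i<l}v_i^2v_l^2\frac{(\hat\omega_i-\hat\omega_l)^2}{\hat\omega_i\hat\omega_l}.$$
The $\omega_i$ are distinct and the second term of the gain is $O(\Delta^2)$. So the maximizer lies within $O(\Delta)$ of an eigenvector. Within that distance of the $i$th eigenvector, the second term is $\|W_i\xi_i\|^2+O(\Delta^3)$. The first term is nonpositive and vanishes at eigenvectors. This proves (3.3).

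*The FG criterion.* Let $\Gamma_0$ complete $\Gamma$ to an orthogonal matrix. Then
$$J_n(\Gamma)-J_n(I_p)=\log\frac{|\Gamma^T\hat M\Gamma|\,|\Gamma_0^T\hat M\Gamma_0|}{|\hat M|}+\log\big|I_q+\hat\theta^T\Gamma_0(\Gamma_0^T\hat M\Gamma_0)^{-1}\Gamma_0^T\hat\theta\big| .$$
In the population both terms are nonnegative. They both vanish exactly when $\Gamma_0$ spans $\{h_i:i\in S\}$ for a set $S$ of size $p-k$, which requires $k\ge u$.

Parametrize the subspaces near such a zero by the spanning vectors $h_i-Gv_i-\sum_{l\notin S}t_{li}h_l$, $i\in S$. Up to cubic terms in $(\Delta,v,t)$, the last display equals
$$\sum_{i\in S}\Big[\|\xi_i-\omega_i^{-1/2}R_iv_i\|^2+\sum_{l\notin S}\frac{\{h_l^T\hat Mh_i-t_{li}(\omega_l-\omega_i)\}^2}{\omega_l\omega_i}\Big].$$
The quadratic part in $(v,t)$ is positive definite. So the local minimizer is $O(\Delta)$, with $v_i=\omega_i^{1/2}(R_i^TR_i)^{-1}R_i^T\xi_i+O(\Delta^2)$, and the local minimum is $\sum_{i\in S}\|\Pi_i\xi_i\|^2+O(\Delta^3)$.

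By compactness, the global minimum is one of these local minima when $\Delta$ is small. Hence $J_n(\hat\Gamma_u)-J_n(\hat\Gamma_k)$ is the sum of the $k-u$ largest values of $\|\Pi_i\xi_i\|^2$, up to $O(\Delta^3)$. This proves (3.4).

For $k=u$ we get $\hat\theta_{\rm FG}^Th_i=\eta^Tv_i+O(\Delta^2)$, and $\eta^T=ER_i$ gives the stated form. Finally, $G^T(\hat\theta-\hat\theta_{\rm FG})=(G^T\Gamma_0)(\Gamma_0^T\hat\theta)=O(\Delta^2)$. ∎

*Derivation of (3.5).* Let $q=1$. By the matrix determinant lemma, the first entry of $W$ is
$$\psi=\frac{\det(T-A\eta\eta^T)}{\det T}=\pi\det(\Omega-\omega). \tag{A5}$$
If $\Omega-\omega$ is invertible, $WR=0$ forces $W=\psi\,(1,\,-\eta^T(\Omega-\omega)^{-1}\Omega^{1/2})$. This gives (3.5), which extends to all $\omega$ by continuity.

## E Proof for Corollaries 2 and 3

In the normal model, the vectors $\sqrt n\,\xi_i$ converge jointly to independent $N(0,I_{q+u})$ vectors. Parts (a) and (c) of Corollary 2 follow from Theorem 1.

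Gaussian and Wishart tail bounds give $\Pr(\Delta>n^{-2/5})=O(e^{-cn^{1/5}})$ for some $c>0$. Work on the complementary event, with $n$ large. Neither criterion underestimates, because $\delta_u>0$ and the population FG objective is strictly above its minimum when $k<u$. Overestimation occurs exactly when the left side of (3.3), or of (3.4), exceeds $C\log(n)/n$. For the 1D criterion this uses Corollary 1. The remainders in (3.3) and (3.4) are $O(n^{-6/5})$.

Conditionally on $\hat M[h_i]$, the vector $\sqrt n\,\xi_i$ is exactly centered normal. Its covariance is ${\rm diag}(I_q,\ \omega_i^{-1}\hat M[h_i]I_u)$, which is $I+o(1)$ outside an event of the negligible probability above. The Gaussian tail then gives
$$\Pr\big[n\|W_i\xi_i\|^2>\{C+o(1)\}\log n\big]=n^{-C/(2\|W_i\|^2)+o(1)},$$
and likewise for $\Pi_i$. A finite union has the exponent of its most likely member, which proves (b).

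On the same event $\Delta\le n^{-2/5}$, the $\hat\rho_k$ are bounded and $\hat\rho_u=\rho+o(1)$. The same calculation with $C\rho$ in place of $C$ proves Corollary 3. ∎

## F Proof for Theorem 2

Fix $\omega$ and a unit vector $c_0\in\mathbb R^q$. The inner product of $c_0$ with the final value of $\epsilon$ is a linear function $c^T\epsilon+x^Ty$ of the state before any given step. We follow its coefficients $f=(c,x)$ backwards, starting from $(c_0,0)$ after step $u$.

Give these coefficients the inner product with norm $\|f\|_*^2=\|c\|^2+\Omega[x]$. Before the first step, $\|f\|_*=\|W^Tc_0\|$. It suffices to show that going back through step $u$ does not increase this norm, and that going back through any other step multiplies it by at most 7.

Consider one step. Let $(\Omega,\eta)$ now denote the pair before it, and $(\Omega_1,\eta_1)$ the pair after it. Let $f'=(c,x)$, with $x\perp w$, be the coefficients after it. By (A3) and (A4), the coefficients before it are
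$$f=f'-\frac{w^T\eta c+am^Tx}{D}\,\mu,\qquad \mu=\big(a\eta^T(w-m),\ a(w-m)-\omega w\big). \tag{A6}$$
The identity $WR=0$, applied to $(\Omega_1,\eta_1)$, says that
$$\eta_1c+\Omega_1x=\omega x. \tag{A7}$$
From (A1) and (A7) respectively,
$$\|\mu\|_*^2=aD+2a^2\omega\|m\|^2,\qquad \langle\mu,f'\rangle_*=a(w^T\eta c+am^Tx)-2a\omega\,m^Tx .$$
Hence
$$f=\Big(f'-\frac{\langle\mu,f'\rangle_*}{aD}\mu\Big)-\frac{2\omega\,m^Tx}{D}\mu. \tag{A8}$$
At step $u$ we have $m=0$, so (A8) is an orthogonal projection.

In general, $D=\omega^2-2a\omega+a^2/r^2\ge2a\omega(r^{-1}-1)$. By Lemma 1(b),
$$\frac{\|\mu\|_*^2}{aD}\le1+\frac{\|m\|^2}{r^{-1}-1}\le1+\min\Big(1+\frac1r,\ \frac1{1-r}\Big)\le4 .$$
So the first term of (A8) has norm at most $3\|f'\|_*$.

For the second term, (A7) writes $\omega x$ as the image of $(c,\Omega_1^{1/2}x)$ under the matrix $B=(\eta_1,\Omega_1^{1/2})$, and $BB^T=N_1$. Therefore $\omega^2N_1^{-1}[x]\le\|f'\|_*^2$. We also have $\Omega_1[x]\le\|f'\|_*^2$. Inequality (3.1) now gives
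$$r\omega\{\|x\|^2+(m^Tx)^2\}\le\|f'\|_*^2 .$$
Since $\|m\|^2\le r^{-2}-1$, we have $(m^Tx)^2\le(1-r^2)\{\|x\|^2+(m^Tx)^2\}$. The squared norm of the second term of (A8) is thus at most
$$\frac{16a\omega^2(m^Tx)^2}{D}\le\frac{8\omega(m^Tx)^2}{r^{-1}-1}\le8(1+r)\|f'\|_*^2\le16\|f'\|_*^2 .$$
Altogether, $\|f\|_*\le7\|f'\|_*$. ∎

## G Proof for Theorem 3

We pass to a simpler limiting problem and build examples by running the algorithm backwards.

### G.1 The limiting problem

For a symmetric $u\times u$ matrix $X$ and a $u\times q$ matrix $\Theta$, consider the model
$$M={\rm diag}(I_u+\varepsilon X,\ 1),\qquad\theta=(\varepsilon\Theta^T,\ 0)^T .$$
On the unit sphere of $\mathbb R^u$, the function $\varepsilon^{-2}\phi$ extends smoothly to $\varepsilon=0$, jointly in $(X,\Theta,w)$. There it equals
$$\phi_0(w)=\min_t\|(X-t)w\|^2-\|\Theta^Tw\|^2 .$$
Compression preserves the form of the model. Call $(X,\Theta)$ regular if it satisfies Definition 2 with $\phi_0$ in place of $\phi$. In that case, for small $\varepsilon$, the model is regular and its path converges to the path of $\phi_0$. Its envelope dimension is $u$ by Lemma 1(b).

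For a step of the limiting path, put $\alpha=X[w]$, $b=(X-\alpha)w$ and $\zeta=\Theta^Tw$. Its gain is $\delta=\|\zeta\|^2-\|b\|^2$. As $\varepsilon\to0$ with $\omega=1$, the recursion (A6) becomes
$$(c,x)\mapsto(c-\sigma\zeta,\ x+\sigma b-\sigma\alpha w),\qquad\sigma=\frac{\zeta^Tc+b^Tx}{\alpha^2+\delta}. \tag{A9}$$
Let $f=(c,x)$ be the result of applying (A9) through all steps, starting from $(c_0,0)$. Then
$$\rho^*(u,q)\ge\|f\|^2,\qquad \Theta c+Xx=0 .$$

Now let $(X,\Theta)$ be regular, and let $(\alpha,\zeta,b)$ satisfy $(X-\alpha)b=\Theta\zeta$. Define the *extension*
$$X^+=\begin{pmatrix}\alpha&b^T\\b&X\end{pmatrix},\qquad\Theta^+=\begin{pmatrix}\zeta^T\\\Theta\end{pmatrix}.$$
With $\delta=\|\zeta\|^2-\|b\|^2$ and $v=(v_0,x)$, expanding gives
$$\|(X^+-t)v\|^2-\|\Theta^{+T}v\|^2+\delta\|v\|^2=\{(\alpha-t)v_0+2b^Tx\}^2+\|(X-t)x\|^2-\|\Theta^Tx\|^2+\delta\|x\|^2-3(b^Tx)^2 .$$
Suppose that
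$$\phi_0(x)+\delta>3(b^Tx)^2\quad\text{for all unit vectors }x, \tag{A10}$$
where $\phi_0$ belongs to $(X,\Theta)$. Then the first coordinate vector $e_1$ is the unique minimizer for the extension up to sign, with a nonsingular Hessian. Its gain $\delta$ is positive because $\min\phi_0<0$. So the extension is regular, and its first step returns $(X,\Theta)$.

### G.2 Part (a)

By adding zero columns, it suffices to treat $q=2$. Call $(\zeta,b)$ *admissible* for a regular pair if $\|\zeta\|=1$, $0<\|b\|<1/2$, and $(X-\alpha)b=\Theta\zeta$ for some $\alpha$.

The extension by $(\alpha,s\zeta,sb)$ satisfies (A10) once $s^2(1-4\|b\|^2)>\|\Theta\|^2$. As $s\to\infty$, its coefficient vector tends to
$$f^+=\big(c-\sigma\zeta,\ (0,\,x+\sigma b)\big),\qquad\sigma=\frac{\zeta^Tc+b^Tx}{1-\|b\|^2}. \tag{A11}$$
Let $\mathcal C_k$ be the closure of the set of triples $(\zeta,b,f)$ in which $f$ belongs to a regular pair of size $k$ and $(\zeta,b)$ is admissible for that pair.

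*Claim.* Suppose $(\zeta,v/2,f)\in\mathcal C_k$ with $\|v\|=1$. Let $v'=(1,v)/\sqrt2$, and let $\zeta'$ be either unit vector orthogonal to $\zeta$. Then $(\zeta',v'/2,f^+)\in\mathcal C_{k+1}$.

To prove it, first take an actual admissible triple $(\zeta,\beta v,f)$ with $0<\beta<1/2$, and extend it with parameter $s$. Write $v$ also for $(0,v)$. As $s\to\infty$, the linear map
$$(\tilde\zeta,\tilde b)\mapsto s^{-1}\{(X^+-s\beta)\tilde b-\Theta^+\tilde\zeta\}$$
converges to
$$(\tilde\zeta,\tilde b)\mapsto\beta(e_1v^T+ve_1^T-I)\tilde b-e_1\zeta^T\tilde\zeta .$$
The first term has range $v'^\perp$, and $e_1\notin v'^\perp$. So the limit map is onto, and the kernels converge. The limit kernel contains $(\zeta',\beta v')$. Hence the extensions have admissible pairs that converge to $(\zeta',\beta v')$, and $(\zeta',\beta v',f^+)\in\mathcal C_{k+1}$. Letting the actual triple converge to the given one proves the claim.

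Start with $X=-1$ and $\Theta=c_0^T$, for which $f=(c_0/2,\,1/2)$. Take $\alpha=-1$, $v_1=1$ and a unit vector $\zeta_1\perp c_0$. Then $(\zeta_1,v_1/2,f)\in\mathcal C_1$. Applying the claim repeatedly gives triples $(\zeta_k,v_k/2,(c_k,x_k))\in\mathcal C_k$.

Let $F_k$ be the component of $x_{k+1}$ along $(0,v_k)$. By (A11),
$$F_k=\tfrac43\big(v_k^Tx_k+\tfrac12\zeta_k^Tc_k\big),\qquad v_{k+1}^Tx_{k+1}=F_k/\sqrt2,\qquad\zeta_k^Tc_{k+1}=-F_k/2 .$$
The next extension does not change the component of $c$ along $\zeta_k$. We choose $\zeta_2=c_0$ and $\zeta_{k+2}=-\zeta_k$ for $k\geq1$. With $F_0=1$, this gives $\zeta_{k+1}^Tc_{k+1}=F_{k-1}/2$. Therefore
$$F_0=1,\qquad F_1=\tfrac23,\qquad3F_{k+1}=2\sqrt2F_k+F_{k-1}.$$
The positive characteristic root is $\lambda=(\sqrt2+\sqrt5)/3$, with $1.48<\lambda^2<1.49$. By induction, $F_k\ge\frac23\lambda^{k-1}$. For $u\ge2$,
$$\rho^*(u,2)\ge\tfrac54F_{u-1}^2\ge\tfrac59\lambda^{2u-4}>\tfrac14(1.48)^u .$$
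For $u=1$, the starting vector has $\|f\|^2=1/2$, which suffices.

### G.3 Part (b)

With one column there is no orthogonal $\zeta'$, so we use a nearly self-similar construction. Fix $\alpha=0.458$. One *round* extends $(X,\Theta)$ with $\zeta=1$ and $b=(X-\alpha)^{-1}\Theta$, and then rescales to
$$(X',\Theta')=(-X^+/4.5,\ \Theta^+/4.5).$$
The rescaling preserves regularity and changes $(c,x)$ only to $(c,-x)$.

Put $k_j=\Theta^TX^j\Theta$ and $\ell_j=\Theta^T(\alpha-X)^{-j}\Theta$. Let $\mathcal B$ be the set of pairs, of any size, that satisfy the middle column of the following table.

| | Range defining $\mathcal B$ | Range after one round |
|---|---|---|
| $\lVert X\rVert$ | $[0,\ 0.2)$ | $[0,\ 0.19)$ |
| $k_0$ | $(0.05194,\ 0.05195)$ | $(0.051947,\ 0.051949)$ |
| $-k_1$ | $(0.00260,\ 0.00263)$ | $(0.002615,\ 0.002621)$ |
| $k_2$ | $(0.0008,\ 0.0010)$ | $(0.00089,\ 0.00090)$ |
| $\ell_1$ | $(0.1083,\ 0.1085)$ | $(0.10834,\ 0.10840)$ |
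| $\ell_2$ | $(0.2389,\ 0.2393)$ | $(0.23893,\ 0.23922)$ |

*Step 1: a round maps $\mathcal B$ into itself.* We verify the right column. Since $\|b\|^2=\ell_2<0.49^2$, the norm of $X^+$ is at most that of $\left(\begin{smallmatrix}0.458&0.49\\0.49&0.2\end{smallmatrix}\right)$, which is below $0.84$. Using $b^T\Theta=-\ell_1$,
$$k_0'=\frac{1+k_0}{4.5^2},\qquad -k_1'=\frac{\alpha-2\ell_1+k_1}{4.5^3},\qquad k_2'=\frac{(\alpha-\ell_1)^2+\ell_2+2(k_0-\alpha\ell_1)+k_2}{4.5^4}.$$
These give the first four rows.

Put $L=4.5\alpha=2.061$, $H=\alpha+L=2.519$ and $S_j=\Theta^T(L+X)^{-j}\Theta$. Apply the identities
$$\frac1{L+t}=\frac1L-\frac t{L^2}+\frac{t^2}{L^2(L+t)},\qquad\frac1{(L+t)^2}=\frac1{L^2}-\frac{2t}{L^3}+\frac{t^2(3L+2t)}{L^3(L+t)^2}$$
to $X$, and bound the coefficients of $t^2$ by their values at $t=\pm0.2$. This gives $S_1\in(0.02589,0.02596)$ and $S_2\in(0.01293,0.01303)$. Hence
$$P=\Theta^T(\alpha-X)^{-1}(L+X)^{-1}\Theta=(\ell_1+S_1)/H\in(0.05327,\ 0.05338).$$

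Write $(\alpha-X')^{-1}\Theta'=(X^++L)^{-1}\Theta^+=(z_0,z)$. Solving the block system gives
$$z_0=\frac{1+P}{H-(\ell_2+P)/H}\in(0.43831,\ 0.43840),\qquad z=\frac{z_0(\alpha-X)^{-1}+(H+z_0)(L+X)^{-1}}H\,\Theta .$$
Therefore
$$\ell_1'=\frac{z_0(1+P)+S_1}{4.5},\qquad\ell_2'=z_0^2+\frac{z_0^2\ell_2+2z_0(H+z_0)P+(H+z_0)^2S_2}{H^2}.$$
These expressions, like that for $z_0$, increase in each variable. Substituting the endpoints gives the last two rows.

*Step 2: (A10) holds on $\mathcal B$.* Let $v=b/\|b\|$. Then $(\Theta^Tv)^2=\ell_1^2/\ell_2\in(0.04901,0.04928)$ and $X[v]=\alpha-\ell_1/\ell_2\in(0,0.01)$. So $X_0=X-X[v]$ has norm below $0.21$, and
$$\|X_0v\|^2=(k_0-\ell_1^2/\ell_2)/\ell_2\in(0.0111,\ 0.0124).$$
For a unit vector $x$, put $s=|v^Tx|$ and $t=\sqrt{1-s^2}$. Splitting $x$ along $v$ and $v^\perp$ gives
$$|\Theta^Tx|\le0.222s+0.055t,\qquad\|X_0x\|^2\ge0.0111s^2-0.047st,$$
$$X_0[x]^2\le(2\|X_0v\|st+0.21t^2)^2\le0.094t^2 .$$
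We have $\phi_0(x)=\|X_0x\|^2-X_0[x]^2-(\Theta^Tx)^2$, $\delta=1-\ell_2$ and $(b^Tx)^2=\ell_2s^2$. Hence
$$\phi_0(x)+\delta-3(b^Tx)^2\ \ge\ 0.0046s^2-0.072st+0.66t^2\ >\ 0 .$$
So a round preserves regularity on $\mathcal B$.

*Step 3: growth.* Write $f=(\psi,x)$ and $\chi=-\Theta^Tx$. From $\Theta\psi+Xx=0$ and $(X-\alpha)b=\Theta$ we get $b^Tx=(\ell_1\psi+\chi)/\alpha$. Put
$$K=\alpha+\ell_1>0.5663,\qquad\gamma=\frac1{\alpha(\alpha^2+1-\ell_2)}>2.24893 .$$
In (A9) we then have $\sigma=\gamma(K\psi+\chi)$, and one round gives $\psi'=\psi-\sigma$ and $\chi'=-(\chi+K\sigma)/4.5$. Thus $(\psi,\chi)^T$ is multiplied by $-\Lambda$, where
$$\Lambda=\begin{pmatrix}\gamma K-1&\gamma\\ \gamma K^2/4.5&(\gamma K+1)/4.5\end{pmatrix}\ \ge\ \begin{pmatrix}0.27356&2.2489\\0.16027&0.50523\end{pmatrix}$$
entrywise. The last matrix multiplies each entry of $(1,\,0.3234)^T$ by more than $1.0008$. So if $\psi\chi>0$ initially, then after $j$ rounds $|\psi|\ge c\,(1.0008)^j$ for a constant $c>0$.

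*Step 4: a starting pair.* Take $X={\rm diag}(-0.174,\,0.07)$ and $\Theta=(\Theta_1,\Theta_2)^T=(\sqrt{0.02562},\sqrt{0.026325})^T$. To six decimals,
$$(k_0,-k_1,k_2,\ell_1,\ell_2)=(0.051945,\ 0.002615,\ 0.000905,\ 0.108386,\ 0.239008),$$
so the pair lies in $\mathcal B$.

We check that it is regular. A minimizer $w$ can be taken with nonnegative entries. In terms of $t=w_2^2-w_1^2$,
$$\phi_0={\rm const}-0.122^2t^2-\Theta_1\Theta_2\sqrt{1-t^2}-\tfrac12(\Theta_2^2-\Theta_1^2)t .$$
Since $\Theta_2>\Theta_1$, every minimizer has $t\ge0$. On $[0,1)$ the derivative is convex, negative at zero and unbounded above, so it has exactly one zero, which is simple. The minimizer is not parallel to $\Theta$, because there the last two terms are stationary and the quadratic term is not. So the second gain is positive too.

By the limit of (A5), $\psi=\det(X)\prod_j\alpha_j/(\alpha_j^2+\delta_j)$, where the product is over the two steps. Adding a small multiple of the identity to $X$, if necessary, makes $\psi\ne0$. This does not change $\phi_0$, and the pair stays in $\mathcal B$. Finally, $\chi/\psi=\Theta^TX^{-1}\Theta>0$.

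After $u-2$ rounds we have a regular pair of size $u$ with $\|f\|^2\ge\psi^2\ge c^2(1.0008)^{2(u-2)}$. The case $u=1$ is covered by the starting pair of G.2 with one column. This proves (b). ∎
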